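# The planted directed polymer without independence: tracking a walker that knows the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planted directed polymer of Kim and Lamacraft, a walker is inferred from images corrupted by Gaussian white noise that is independent of its path. We determine how far their conclusions extend when the noise is still white but the path may depend on it. On the line, a nearest-neighbour walker can be tracked with bounded time-averaged error at every signal-to-noise ratio $\epsilon>0$, whatever its law and its dependence on the noise. The best such guarantee is $\exp[\Theta(\epsilon^{-2})]$ as $\epsilon\to0$, so no power law is possible in this generality. On the Cayley tree with branching number $k$, we find the exact long-time minimax overlap when path and noise share at most $\iota$ nats per step, $0<\iota\le\ln k$. The threshold moves to $\sqrt{2\ln k}+\sqrt{2\iota}$, the transition becomes continuous, and perfect inference is impossible at any finite signal strength.

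## I. Introduction

Kim and Lamacraft [1] related the tracking of a random walker through noisy images to the directed polymer in a random medium. They reached two main conclusions. In one dimension, simulations and scaling arguments indicate that any signal strength $\epsilon>0$ gives a bounded error, of order $\epsilon^{-2}$. On a Cayley tree, the overlap between the true and inferred paths jumps from zero to one, at $\epsilon=\sqrt{2\ln k}$ for the best observer. Later work has developed the Bayesian theory on the tree, on the line and in higher dimensions [2–4].

These studies allow the observer to hold a wrong model, but they take the path to be independent of the noise. That assumption may fail when the noise is a background through which the object moves, since the object can then favour places where it is hard to see. The failure need not show up in either marginal law: the noise can be exactly white and the path an exact random walk.

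We ask how far the two conclusions can be strengthened by dropping this assumption. In each geometry we construct an observer that works against all couplings, and a coupling against which no observer does better. The bounds agree up to a constant in the exponent on the line, and exactly on the tree.

Section II defines the problem and states the results. Sections III and IV give the proofs for the line and the tree. Section V discusses earlier work and open questions.

## II. Statement of the problem

We measure the signal in units of the noise, so that $\epsilon$ is the ratio $\epsilon_{\rm T}/\sigma_{\rm T}$ of Ref. [1]. The images are

$$\phi_{x,\tau}=\psi_{x,\tau}+\epsilon\,\delta_{x,x^*_\tau},\qquad\text{or}\qquad \Phi=\Psi+\epsilon\mathbf 1_{X^*}, \tag{1}$$

where $\mathbf 1_X$ is the indicator of the pixels on the path $X$. Inner products and norms are Euclidean.

A *teacher* is any joint law of $(X^*,\Psi)$ under which the $\psi_{x,\tau}$ are iid $\mathcal N(0,1)$. On the line we require $x^*_0=0$ and $|x^*_{\tau+1}-x^*_\tau|\le1$. On the tree of depth $t$ and branching number $k\ge2$, the pixels are the non-root vertices and the path descends one level per step.

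A *student* is any rule, possibly randomised, that turns $\Phi$ into estimates $x_\tau$. Students know $\epsilon$. A student is *causal* if $x_\tau$ uses only the images up to time $\tau$. We use the observables of Ref. [1],

$$\overline{\rm RMSE}(t)^2=\frac1t\sum_{\tau=1}^t\mathbb E(x_\tau-x^*_\tau)^2,\qquad \overline Y=\frac1t\sum_{\tau=1}^t\mathbb P(x_\tau=x^*_\tau).$$

**Theorem 1 (line).** There are absolute constants $c,C,\epsilon_0>0$ such that the following hold.

(a) For $0<\epsilon\le1$, one causal student achieves $\overline{\rm RMSE}(t)\le e^{C/\epsilon^2}$ for all teachers and all $t$.

(b) For $0<\epsilon\le\epsilon_0$, there is a teacher against which every student has $\liminf_{t\to\infty}\overline{\rm RMSE}(t)\ge e^{c/\epsilon^2}$. The student may know the teacher and see all future images.

(c) For $0<\epsilon\le1$, one causal student achieves $\overline{\rm RMSE}(t)\le C\epsilon^{-2}$ for all $t$ and all teachers whose path has the law of the lazy random walk of Ref. [1].

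On the tree, put $b=\sqrt{2\ln k}$. We measure dependence by the mutual information $I(X^*;\Psi)$, which never exceeds $t\ln k$. For $0<\iota\le\ln k$ define

$$Y_*(\epsilon,\iota)=\begin{cases}0,&\epsilon\le b+\sqrt{2\iota},\\[2pt] 1-\dfrac{2\iota}{(\epsilon-b)^2},&\epsilon>b+\sqrt{2\iota}.\end{cases} \tag{2}$$

**Theorem 2 (tree).**

(a) For $\epsilon>b$ and $t\ge2$, one student satisfies, against every teacher,

$$1-\overline Y\le\frac{2I(X^*;\Psi)/t+C_k\,t^{-1/2}\ln t}{(\epsilon-b)^2}, \tag{3}$$

where $C_k$ depends only on $k$.

(b) For $\epsilon>0$ and $0<\iota\le\ln k$, there are teachers with $X^*$ exactly uniform and $I(X^*;\Psi)\le\iota t$ such that $\overline Y\le Y_*(\epsilon,\iota)+o(1)$ as $t\to\infty$, uniformly over students.

Thus $Y_*$ is the limiting minimax overlap over teachers with $I(X^*;\Psi)\le\iota t$.

The students in the positive statements differ from the polymer posterior of Ref. [1]. The impossibility statements apply to all students, including that one.

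## III. 1d case

We first turn tests for the presence of the walker into a tracking rule. We then construct the tests, and finally the teacher that hides. In this section $C$ denotes an absolute constant that may change from line to line.

### A. Zooming in on the walker

Fix $K_0\ge0$ and widths $W_K\ge1$, for $K\ge K_0$, with $3/2\le W_{K+1}/W_K\le2$. At scale $K$, *cell* $z$ is the interval $[zW_K,(z+1)W_K)$, and *block* $i\ge0$ is the set of times $i2^K<\tau\le(i+1)2^K$.

Suppose that each *box* $(K,i,z)$ has a finite family of nonnegative test vectors $g$ with the following properties.

1. Each $g$ is supported on block $i$ and cells $z-2,\dots,z+2$.
2. If a nearest-neighbour path $X$ is in cell $z$ at time $i2^K$, and stays within $W_K$ of that position during the block, then $\langle g,\mathbf 1_X\rangle\ge1$ for some $g$.
3. The box is *bad*, meaning $\max_g|\langle g,\Psi\rangle|\ge\epsilon/2$, with probability at most $p_K$, where $p_K>0$.

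**Lemma 1.** There is a causal student with the following property. If a teacher satisfies, for all $s\ge0$ and $K\ge K_0$,

$$\mathbb E|x^*_{s+2^K}-x^*_s|\le W_K,\qquad \mathbb P\Big(\max_{s\le\tau\le s+2^{K+1}}|x^*_\tau-x^*_s|>W_K\Big)\le r_K,$$

then for all $t$

$$\overline{\rm RMSE}(t)^2\le CW_{K_0}^2+C\sum_{K\ge K_0}W_K^2\big(p_K^{1/3}+r_K\big). \tag{4}$$

*Proof.* Say that a box *fires* if $\max_g\langle g,\Phi\rangle\ge\epsilon/2$. At time $\tau$, set $y_K=0$ whenever $2^K>\tau$, and then descend through the remaining scales.

At scale $K$, let $i=\lfloor\tau/2^K\rfloor-1$ be the last complete block. Inspect the boxes $(K,i,z)$ with $|zW_K-y_{K+1}|\le12W_K$. If any fire, set $y_K=zW_K$ for the leftmost of them. Otherwise set $y_K=y_{K+1}$. The estimate $x_\tau$ is the integer nearest to $y_{K_0}$.

Let $z_i^*$ be the cell containing $x^*_{i2^K}$. Call $(i,z)$ *spoiled* if some box $(K,i,z')$ with $|z'-z|\le24$ is bad. A scale with $2^K\le\tau$ is *sound* if $(i,z_i^*)$ is not spoiled and the walker stays within $W_K$ of $x^*_{i2^K}$ throughout $[i2^K,\tau]$. A scale with $2^K>\tau$ is sound if $|x^*_\tau|\le W_K$.

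We claim that $|y_K-x^*_\tau|\le5W_K$ if all scales from $K$ upwards are sound. This is clear when $2^K>\tau$. Otherwise, induction gives $|y_{K+1}-x^*_\tau|\le10W_K$, and soundness gives $|z_i^*W_K-x^*_\tau|\le2W_K$. So $z_i^*$ is inspected, and no inspected box is bad. The box $z_i^*$ fires by property 2. An inspected box with $|z-z_i^*|\ge4$ sees only noise, by property 1, and does not fire. The claim follows.

The step at scale $K$ always moves the estimate by at most $12W_K$, and the widths grow geometrically. Considering the largest unsound scale therefore gives

$$(x_\tau-x^*_\tau)^2\le CW_{K_0}^2+C\sum_{K\ge K_0}W_K^2\,\mathbf 1\{K\text{ is unsound at time }\tau\}. \tag{5}$$

Large displacements contribute at most $r_K$ to the probability of being unsound. Spoiled pairs need more care, because the walker may seek them out. We use a greedy lattice animal estimate in the spirit of Ref. [5].

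Fix $K$ with $B=\lfloor t/2^K\rfloor\ge1$. Let $A$ be the number of $i<B$ for which $(i,z_i^*)$ is spoiled, and put $\eta=p_K^{1/3}$. We show that

$$\mathbb EA\le803\,\eta B. \tag{6}$$

Since $A\le B$, we may assume $\eta\le1/800$. A *chain* is a sequence $(i_1,z_1),\dots,(i_m,z_m)$ with $0\le i_1<\dots<i_m$. Its length is $\sum_l(i_l-i_{l-1}+|z_l-z_{l-1}|)$, where $(i_0,z_0)=(-1,0)$. Let $Q$ be the sum of $e^{m-\eta\cdot\text{length}}$ over all chains of spoiled pairs, including the empty chain.

A pair is spoiled with probability at most $49\eta^3$, and different blocks use independent noise. Hence

$$\mathbb EQ\le\sum_{m\ge0}\Big(49e\eta^3\cdot\frac1\eta\cdot\frac3\eta\Big)^m\le\frac1{1-400\eta}\le e^{800\eta}.$$

The spoiled pairs met by the walker form a chain, so $A\le\eta\cdot\text{length}+\ln Q$ for every coupling. The expected length of this chain is at most $3B$, because $\mathbb E|z^*_i-z^*_{i-1}|\le2$. Jensen's inequality now gives Eq. (6).

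Each block is used at $2^K$ times $\tau$. Averaging Eq. (5) over $\tau\le t$ proves Eq. (4). ∎

*Proof of Theorem 1(c).* Take $K_0=\lceil\log_2\epsilon^{-4}\rceil$ and $W_K=2^{K_0/2+3d/4}$, where $d=K-K_0$. Give each box a single test vector, equal to $2^{-K}$ on its block and five cells. Its squared norm is at most $6W_K/2^K$.

The Gaussian tail bound and the maximal Azuma inequality allow

$$p_K=2\exp(-2^{d/4}/48),\qquad r_K=2\exp(-2^{d/2}/4).$$

Also $\mathbb E|x^*_{s+2^K}-x^*_s|\le2^{K/2}\le W_K$. The right side of Eq. (4) is then at most $C2^{K_0}\le C\epsilon^{-4}$. ∎

### B. Thin tubes

For an arbitrary path, a box sum is too noisy. Instead we show that every path passes through many thin tubes, chosen so that each costs only a bounded number of bits to describe. A union bound then controls the noise for all paths at once. Finding straight pieces by maximising the slope is a familiar device in the affine approximation of Lipschitz functions [6].

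**Lemma 2.** Let $\epsilon\le1$, $W_K=2^{K+1}$ and $K\ge C/\epsilon^2$, with $C$ sufficiently large. Then there are test families with properties 1–3 and $p_K=e^{-K^2}$.

*Proof.* Put $L=2^K$ and take $i=z=0$. Fix a nearest-neighbour path $(x_\tau)_{0\le\tau\le L}$ starting in cell $0$. For a dyadic interval $J\subseteq[0,L]$ of length $|J|\ge1$, let $m(J)\in[-1,1]$ be the slope of the chord over $J$. A dyadic subinterval of length $2^{-j}|J|$ has *depth* $j$ in $J$.

Call $J$ *$\beta$-extremal* if, for all $j$, its subintervals of depth $j$ have slope at most $m(J)+\beta j$. Every dyadic interval $H$ contains such an interval, namely a maximiser of $m(J)-\beta\cdot(\text{depth of }J\text{ in }H)$.

On a $\beta$-extremal interval, the path stays within $2\beta|J|$ of its chord. Indeed, the part of $J$ before an interior time is a union of dyadic intervals of distinct depths, and $\sum_jj2^{-j}=2$. This bounds the deviation from above. The part after that time bounds it from below.

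*Selecting the intervals.* Put

$$\gamma=4/K,\qquad S=\lceil2\log_2K\rceil,\qquad \gamma_s=\gamma\Big(1+\frac1{s+1}\Big)\quad(0\le s\le S).$$

Start with the maximiser in $[0,L]$ for $\beta=\gamma_S$, and give it *rank* $S$. Its depth is at most $2/\gamma=K/2$. Given an interval $J$ of rank $s\ge1$, select the maximiser for $\beta=\gamma_{s-1}$ in each half $H$ of $J$. These two intervals have rank $s-1$.

The other half of $J$ has slope at most $m(J)+\gamma_s$, so $m(H)\ge m(J)-\gamma_s$. If the selected interval $J'$ has depth $j$ in $H$, then

$$m(J)-\gamma_s+\gamma_{s-1}j\le m(J')\le m(J)+\gamma_s(j+1).$$

Thus $j\le2s(s+2)$, and $J'$ has depth at most $7s^2$ in $J$.

The total depth is at most $K/2+7S^3\le3K/4$ for large $K$. So the construction is well defined, and every selected interval has $\gamma|J|\ge1$. It ends with $2^S$ non-overlapping intervals of rank $0$.

*Counting.* The *record* of a selected interval consists of $J$ and the positions of the path at its two ends, rounded down to multiples of $\gamma|J|$. The record determines a line $\ell_J$. Since $\gamma_s\le2\gamma$,

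$$|x_\tau-\ell_J(\tau)|\le5\gamma|J|\qquad(\tau\in J). \tag{7}$$

As the path varies, the first record takes at most $2L(4L+2)^2\le e^{K^2}\le e^{2^S}$ values.

Now fix a record of rank $s$, and put $D=7s^2$. Each child interval has at most $2^{D+1}$ possible locations. By Eq. (7), each of its two rounded positions has at most $12\cdot2^D$ possible values. So each child has at most $288\cdot8^D\le e^{21s^2}$ possible records. The logarithm of the number of complete collections of records is therefore at most

$$2^S+\sum_{s=1}^S21s^2\,2^{S-s+1}\le253\cdot2^S. \tag{8}$$

*The tests.* For each $J$ of rank $0$, let $g=2^{-S}/|J|$ on the pixels with $|x-\ell_J(\tau)|\le5\gamma|J|$ and $\tau\in J$, omitting the left endpoint of $J$. Let $g=0$ elsewhere. This vector is determined by the records, has the required support for large $K$, and satisfies

$$\langle g,\mathbf 1_X\rangle=1,\qquad \|g\|^2\le11\gamma\,2^{-S}=\frac{44}{K2^S}.$$

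Take the family of all vectors arising in this way. By Eq. (8), the box is bad with probability at most

$$2\exp\big[2^S(253-\epsilon^2K/352)\big]\le e^{-K^2}.\qquad∎$$

*Proof of Theorem 1(a).* Apply Lemma 1 with these tests, $K_0=\lceil C/\epsilon^2\rceil$ and $r_K=0$. It gives $\overline{\rm RMSE}(t)\le C2^{K_0}$. ∎

A stronger signal only helps the correct box to fire, so the student for $\epsilon=1$ also works for $\epsilon>1$. The error is therefore bounded at every positive signal strength.

### C. Hiding in the noise

The teacher will absorb the fluctuations of its signal into the noise. The tool is a Gaussian decomposition used by Eldan and Lehec [7], which goes back to an argument of Maurey.

**Lemma 3.** Let $M$ be a continuous martingale in $\mathbb R^d$ with $M_0=0$. Suppose that its quadratic variation matrix satisfies $[M]_\infty\preceq4\,\mathrm{Id}$ almost surely. Then, on an enlarged probability space, there are standard Gaussian vectors $\Psi,\Psi'$ with $\Psi'=\Psi+M_\infty$.

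*Proof.* Take an independent standard Gaussian vector $Z$, and put

$$G_\pm=\pm\tfrac12M_\infty+\big(\mathrm{Id}-\tfrac14[M]_\infty\big)^{1/2}Z.$$

Integrating out $Z$ gives

$$\mathbb Ee^{i\langle\xi,G_\pm\rangle}=e^{-\|\xi\|^2/2}\,\mathbb E\exp\Big(\pm\tfrac i2\langle\xi,M_\infty\rangle+\tfrac18\langle\xi,[M]_\infty\xi\rangle\Big).$$

The last expectation is the mean of a bounded exponential martingale, so it equals one. Take $\Psi=G_-$ and $\Psi'=G_+$. ∎

*Proof of Theorem 1(b).* Let $c_0\le1/64$ be a small absolute constant, fixed below, and let $\epsilon$ be small. Put

$$n=\lfloor c_0/\epsilon^2\rfloor,\qquad K=\lfloor n/2\rfloor-5,\qquad T_l=n2^l,\qquad N=8T_K.$$

We construct one period of $N$ steps, beginning and ending at the origin. The teacher repeats it independently.

*The path.* As in the unpredictable paths of Refs. [8, 9], we superpose displacements at many scales. Let $\Lambda(u)=(1-|u|)_+$, and let $\zeta\in\{0,1\}$ be a fair coin. Let $G_{l,j}$ be independent standard Gaussians, and let $U_{l,j}$ be their images under the normal distribution function. The $U_{l,j}$ are uniform on $[0,1]$ and are 1-Lipschitz functions of the $G_{l,j}$. Define

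$$y_\tau=\zeta\,2^{K+3}\Lambda\Big(\frac{\tau-4T_K}{2T_K}\Big)+\sum_{l=0}^K2^l\sum_{j=2}^{N/T_l-2}U_{l,j}\,\Lambda\Big(\frac\tau{T_l}-j\Big). \tag{9}$$

The first term has slope at most $4/n$, and each level $l$ has slope at most $1/n$. Hence $|y_{\tau+1}-y_\tau|\le1/2$.

Let $\kappa(u)$ equal $1$ for $|u|\le1/4$, equal $0$ for $|u|\ge3/4$, and be linear in between. Then $\sum_{x\in\mathbb Z}\kappa(y-x)=1$ and $\int\kappa=1$.

For each $\tau$, start an independent Brownian motion at $\kappa(y_\tau-\lfloor y_\tau\rfloor-1)$ and run it until it hits $0$ or $1$. Add the value hit to $\lfloor y_\tau\rfloor$ to obtain $x^*_\tau$. Thus $\mathbb P(x^*_\tau=x\mid y)=\kappa(y_\tau-x)$, and $|x^*_\tau-y_\tau|<3/4$. Consecutive positions are integers that differ by less than $2$, so $X^*$ is a nearest-neighbour path.

*The martingale.* Condition on $\zeta$, and work on the finite set of pixels that the path can visit. Define

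$$F_{x,\tau}=\epsilon\,\kappa(y_\tau-x),\qquad \mu_\zeta=\mathbb E[F\mid\zeta].$$

Realise each vector $(G_{l,j})_j$ as the value at time one of a Brownian motion. Reveal these motions in turn, for $l=K,K-1,\dots,0$. The conditional expectation of $F-\mu_\zeta$ is a continuous martingale $M$.

Fix a vector $\xi$. Let $f_l$ be $\langle\xi,F\rangle$ averaged over the levels below $l$, regarded as a function of $(G_{l,j})_j$ with the higher levels fixed. The heat flow does not increase Lipschitz constants. By Itô's formula, stage $l$ therefore adds at most $\mathrm{Lip}(f_l)^2$ to the quadratic variation of $\langle\xi,M\rangle$.

To bound this, put $\tilde\xi_\tau(y)=\sum_x\xi_{x,\tau}\kappa(y-x)$. Jensen's inequality gives $\|\tilde\xi_\tau\|_{L^2}^2\le\sum_x\xi_{x,\tau}^2$. Let $Z_{l,\tau}$ be the contribution to Eq. (9) of the levels below $l$. For $\tau\in[T_l,N-T_l]$ set

$$D_{l,\tau}=2^l\,\mathrm{Lip}\big(y\mapsto\mathbb E\,\tilde\xi_\tau(y+Z_{l,\tau})\big).$$

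At other times level $l$ vanishes, and we set $D_{l,\tau}=0$. The functions $\Lambda(\tau/T_l-j)$ sum to at most $1$ over $j$, and to $T_l$ over $\tau$. Cauchy–Schwarz then gives

$$\mathrm{Lip}(f_l)^2\le\epsilon^2T_l\sum_\tau D_{l,\tau}^2. \tag{10}$$

Let $l\ge2$ and $\tau\in[T_l,N-T_l]$. Levels $l-1$ and $l-2$ each contain a term with $\Lambda\ge1/2$ at time $\tau$. So $Z_{l,\tau}$ has two independent uniform summands of width at least $2^{l-3}$. Its characteristic function is therefore bounded in modulus by $\min\{1,C(2^l\theta)^{-2}\}$.

Write $\omega(u)=\min(|u|,|u|^{-1})$, and let $\hat\xi_\tau$ be the Fourier transform of $\tilde\xi_\tau$. Fourier inversion gives

$$D_{l,\tau}\le C\int|\hat\xi_\tau(\theta)|\,\omega(2^l\theta)\,d\theta.$$

Since $\int\omega(2^l\theta)^{3/2}d\theta=C2^{-l}$, Cauchy–Schwarz gives

$$2^lD_{l,\tau}^2\le C\int|\hat\xi_\tau(\theta)|^2\,\omega(2^l\theta)^{1/2}\,d\theta.$$

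The sum $\sum_l\omega(2^l\theta)^{1/2}$ is bounded uniformly in $\theta$. For $l=0,1$ we use $\mathrm{Lip}(\tilde\xi_\tau)\le4\max_x|\xi_{x,\tau}|$ instead. Plancherel's theorem now yields

$$\sum_l2^lD_{l,\tau}^2\le C\sum_x\xi_{x,\tau}^2.$$

By Eq. (10), the total quadratic variation of $\langle\xi,M\rangle$ is at most $C\epsilon^2n\|\xi\|^2$, with no factor for the number of levels. We fix $c_0$ so that this is at most $2\|\xi\|^2$.

*Rounding.* Continue $M$ by revealing the Brownian motions used to round $y_\tau$, each stopped when it hits $\{0,1\}$ or at time $\epsilon^{-2}$. Each moves signal between two pixels of one frame, along a vector of squared norm $2\epsilon^2$. Different frames are orthogonal, so this stage adds at most $2\,\mathrm{Id}$ to $[M]$.

Lemma 3 now supplies $\Psi$ and $\Psi'$, both standard Gaussian given $\zeta$. We use $\Psi$ as the noise, with independent noise on all other pixels. This defines a valid teacher.

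If all the rounding motions hit $\{0,1\}$ in time, then $M_\infty=\epsilon\mathbf 1_{X^*}-\mu_\zeta$, and

$$\Phi=\Psi'+\mu_\zeta. \tag{11}$$

A motion that stays in $[0,1]$ has all its unit-time increments in $[-1,1]$. Equation (11) therefore fails with probability at most $N(0.7)^{\lfloor\epsilon^{-2}\rfloor}$. This is below $1/8$ for small $\epsilon$, since $N\le n2^{n/2}$.

*The error.* The vectors $\mu_0$ and $\mu_1$ differ only at times $2T_K<\tau<6T_K$. At these times level $K$ makes the density of $y_\tau$ at most $2^{1-K}$. Each such frame of $\mu_\zeta$ thus has squared norm at most $\epsilon^22^{1-K}$, and

$$\|\mu_1-\mu_0\|^2\le16n\epsilon^2\le1/4.$$

The total variation distance between the corresponding Gaussian laws is at most $\|\mu_1-\mu_0\|/2\le1/4$. By Eq. (11), the laws of $\Phi$ given $\zeta=0$ and $\zeta=1$ are at distance at most $1/2$. Other periods are independent, so every guess of $\zeta$ is wrong with probability at least $1/4$.

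For $3T_K\le\tau\le5T_K$ we have $x^*_\tau\le2^{K+1}$ if $\zeta=0$, and $x^*_\tau\ge2^{K+2}$ if $\zeta=1$. At these times any student errs by at least $2^K$ with probability at least $1/4$. They make up a quarter of the period, so

$$\liminf_{t\to\infty}\overline{\rm RMSE}(t)\ge2^K/4\ge e^{c/\epsilon^2}.\qquad∎$$

## IV. Tree case

We identify a path with its set of non-root vertices. We bound the overlap from below using finitely many replicas, and from above by planting a negative signal in the noise.

### A. Replica approach

*Proof of Theorem 2(a).* Put $\lambda=b/(\epsilon-b)$ and $n=\lceil\sqrt t\,\rceil$.

*A cost for each path.* Let $X$ be a path of length $t$. Let $P=(P_1,\dots,P_n)$ be paths from the root, of any lengths between $0$ and $t$. Define

$$w=\frac1n\sum_{i=1}^n\mathbf 1_{P_i},\qquad h=w-\mathbf 1_X,\qquad U=X\cup P_1\cup\dots\cup P_n.$$

Let $q=\lambda$ on $X$, and $q=\min(w,\lambda)$ on $U\setminus X$. Let $g=h/q$ on $U$, and $g=0$ elsewhere. We measure how unusual the noise is around $X$ by

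$$R_X(\Psi)=\max_P\Big[\langle\Psi,g\rangle-\frac b2\big(\|g\|^2+|U\setminus X|\big)\Big]. \tag{12}$$

For fixed $X$ and $P$, the exponential of $b$ times the bracket has mean $k^{-|U\setminus X|}$ under white noise.

To sum over $P$, reveal the $P_i$ in order. Each is specified by its last vertex in the part already revealed (at most $nt+1$ choices, counting the root), its number $m$ of new vertices (at most $t+1$ choices), and those vertices (at most $k^m$ choices). Therefore, for each fixed $X$,

$$\ln\mathbb Ee^{bR_X(\Psi)}\le n\ln[(nt+1)(t+1)]=O(\sqrt t\ln t).$$

The entropy inequality states that $\mathbb E_\mu f\le D_{\rm KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f$. Apply it with $\mu$ the teacher and $\nu$ the product of its marginals, as in Ref. [10]. This gives

$$b\,\mathbb ER_{X^*}(\Psi)\le I(X^*;\Psi)+O(\sqrt t\ln t). \tag{13}$$

*A deterministic inequality.* Now take $X$ and all the $P_i$ of full length. The weight $q$ does not increase away from the root. For $0<s<\lambda$, the set $U_s=\{v\in U:q(v)>s\}$ therefore contains $X$ and is closed under taking non-root ancestors.

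The truncated paths $P_i\cap U_s$ are admissible in Eq. (12). Their union with $X$ is $U_s$, and their test vector is $g\mathbf 1_{U_s}$. Hence

$$\langle\Psi,g\mathbf 1_{U_s}\rangle\le\frac b2\Big(\sum_{U_s}g^2+|U_s\setminus X|\Big)+R_X(\Psi).$$

Integrating over $0<s<\lambda$ gives

$$\langle\Psi,h\rangle\le\frac b2\Big(\sum_U\frac{h^2}q+\sum_{U\setminus X}q\Big)+\lambda R_X(\Psi).$$

On $X$ we have $h^2/q=h^2/\lambda$. Off $X$ we have $h=w$, and $h^2/q+q\le2w+h^2/\lambda$ in both cases $w\le\lambda$ and $w>\lambda$. So for every vector $\Psi$,

$$\langle\Psi,h\rangle\le b\sum_{v\notin X}w(v)+\frac b{2\lambda}\|h\|^2+\lambda R_X(\Psi). \tag{14}$$

*Averaging over replicas.* Fix $\Phi$ and any probability law $\pi$ on paths of length $t$. Write

$$u_\pi=\mathbb E_\pi\mathbf 1_X,\qquad \Delta=t-\|u_\pi\|^2.$$

Draw $X,P_1,\dots,P_n$ independently from $\pi$. Then

$$\mathbb Eh=0,\qquad -\mathbb E\langle\mathbf 1_X,h\rangle=\mathbb E\sum_{v\notin X}w(v)=\Delta,\qquad \mathbb E\|h\|^2=(1+1/n)\Delta.$$

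Insert $\Psi=\Phi-\epsilon\mathbf 1_X$ in Eq. (14) and average. The term $\langle\Phi,h\rangle$ has mean zero, which leaves

$$\epsilon\Delta\le b\Delta+\tfrac12(\epsilon-b)(1+1/n)\Delta+\lambda\,\mathbb E_\pi R_X(\Phi-\epsilon\mathbf 1_X).$$

Rearranging, every $\pi$ satisfies

$$t-\|u_\pi\|^2\le\mathbb E_\pi\Gamma(X),\qquad \Gamma(X):=\frac{2b\,R_X(\Phi-\epsilon\mathbf 1_X)}{(1-1/n)(\epsilon-b)^2}. \tag{15}$$

*The student.* The function $\Gamma$ depends only on the images and $\epsilon$. The student chooses $\pi$ to minimise

$$\tfrac12\|u_\pi\|^2+\mathbb E_\pi\Gamma(X),$$

and outputs a sample from $\pi$. Spreading the weight by minimising a Euclidean norm is an idea from list-decodable regression [11].

At the minimum, moving weight towards any path $X$ cannot decrease the objective. Together with Eq. (15), this gives

$$\langle u_\pi,\mathbf 1_X\rangle+\Gamma(X)\ge\|u_\pi\|^2+\mathbb E_\pi\Gamma\ge t\qquad\text{for every }X.$$

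Taking $X=X^*$ and averaging over the teacher yields $t(1-\overline Y)\le\mathbb E\,\Gamma(X^*)$. Since $\Phi-\epsilon\mathbf 1_{X^*}=\Psi$, Eq. (13) and the bound $I(X^*;\Psi)\le t\ln k$ give Eq. (3). ∎

### B. Quiet planting approach

The teacher now chooses a path whose last part is unusually dark. We obtain it by planting a negative signal too weak to change the law of the noise appreciably, an instance of quiet planting [12].

We need a standard moment estimate for the polymer on a tree [13]. Let $\Xi$ be white noise, and fix $\theta\in\mathbb R$. For a vertex $v$ at depth $l$, let $\Xi(v)$ be the sum of the noise along the path to $v$. Define

$$Z_v=k^{-l}e^{\theta\Xi(v)-\theta^2l/2},\qquad \mathcal W_l(\theta)=\sum_{v\text{ at depth }l}Z_v.$$

For $1<p\le2$ we have

$$\sum_{v\text{ at depth }l}\mathbb EZ_v^p=\rho_\theta^{\,l},\qquad \rho_\theta=e^{(p-1)(p\theta^2-b^2)/2}.$$

The von Bahr–Esseen inequality [14] states that $\mathbb E|\sum_iV_i|^p\le2\sum_i\mathbb E|V_i|^p$ for independent centred $V_i$. Applied to $\mathcal W_{l+1}-\mathcal W_l$, conditionally on the first $l$ levels, it gives $\mathbb E|\mathcal W_{l+1}-\mathcal W_l|^p\le C\rho_\theta^{\,l}$. Hence

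$$\|\mathcal W_m(\theta)-1\|_{L^p}\le C\sum_{l<m}\rho_\theta^{\,l/p}. \tag{16}$$

Here and below, $C$ does not depend on $m$ or $t$.

*Proof of Theorem 2(b).* Fix $0<\alpha<1-Y_*(\epsilon,\iota)$. Put $f=\min(\epsilon,b-\eta)$ and $a=\epsilon-f$. For small enough $\eta>0$,

$$0<f<b,\qquad \alpha a^2<2\iota\le b^2.$$

Choose $p\in(1,2]$ with $pf^2<b^2$ and $p\alpha a^2<b^2$.

Let $m=\lfloor\alpha t\rfloor$ and $j=t-m$. Take $X^*$ uniform and independent of $\Xi$, and let $E$ be the set of its last $m$ vertices. Define provisional noise and images by

$$\Psi^\circ=\Xi-a\mathbf 1_E,\qquad \Phi^\circ=\Psi^\circ+\epsilon\mathbf 1_{X^*}=\Xi+\epsilon\mathbf 1_{X^*\setminus E}+f\mathbf 1_E. \tag{17}$$

*The noise can be made exactly white.* The density $\mathcal L$ of $\Psi^\circ$ relative to white noise is the average of $k^j$ independent copies of $\mathcal W_m(-a)$. The von Bahr–Esseen inequality and Eq. (16) give

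$$\mathbb E|\mathcal L-1|^p\le Ct^2\max\Big\{k^{-j(p-1)},\ e^{(p-1)(pa^2m-b^2t)/2}\Big\}\longrightarrow0.$$

By maximal coupling, we can adjoin an exactly white $\Psi$ with $\delta:=\mathbb P(\Psi\ne\Psi^\circ)=o(1)$, without changing the law of $(X^*,\Psi^\circ)$. The teacher is $(X^*,\Psi)$.

*The information constraint holds.* Given $X^*$, the relative entropy of $\Psi^\circ$ with respect to white noise is $a^2m/2$. So $I(X^*;\Psi^\circ)\le a^2m/2$. Conditioning on whether $\Psi=\Psi^\circ$ gives

$$I(X^*;\Psi\mid\Psi^\circ)\le\ln2+\delta\,t\ln k.$$

By the chain rule, $I(X^*;\Psi)\le\alpha a^2t/2+o(t)\le\iota t$ for large $t$.

*The end of the path cannot be inferred.* Give the student $\Phi^\circ$ and the first $j$ vertices of $X^*$. What remains is a tree of depth $m$, containing a uniform path with independent noise and signal $f<b$.

For a vertex $v$ at depth $r$ in this tree, let $\mathcal W^{(v)}_{m-r}$ be the partition function below $v$, with $\theta=f$. Relative to white noise, the joint density of the images and the event that the path visits $v$ is $Z_v\mathcal W^{(v)}_{m-r}$. Any guess at depth $r$ is therefore correct with probability at most

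$$\mathbb E\max_vZ_v\mathcal W^{(v)}_{m-r}\le\big(\rho_f^{\,r}\,\mathbb E\,\mathcal W_{m-r}(f)^p\big)^{1/p}\le C\rho_f^{\,r/p}.$$

We used $\rho_f<1$ and Eq. (16). Summing over $r$, the student finds only $O(1)$ vertices of $E$ on average.

The actual images equal $\Phi^\circ$ except with probability $\delta$. Every student thus has

$$\overline Y\le\frac{j+C}t+\delta=1-\alpha+o(1).$$

Letting $\alpha$ increase to $1-Y_*$ sufficiently slowly with $t$ completes the proof. ∎

### C. Phase diagram

Theorem 2 identifies how much independence the jump of Ref. [1] requires. If $I(X^*;\Psi)=o(t)$, Eq. (3) gives $\overline Y\to1$ for every $\epsilon>\sqrt{2\ln k}$, so the phase of perfect inference survives intact.

Allowing any positive information rate removes this phase from the minimax diagram. The overlap then rises linearly from zero at $\epsilon_c=\sqrt{2\ln k}+\sqrt{2\iota}$, and stays below one for all finite $\epsilon$. With no restriction on the coupling we have $\iota=\ln k$, and the threshold exactly doubles:

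$$Y_*=\frac{\epsilon(\epsilon-2b)}{(\epsilon-b)^2}\qquad\text{for }\epsilon\ge2b=2\sqrt{2\ln k}.$$

The same curves describe the worst case for a Bayes optimal student, who knows the teacher and samples from the posterior. Taking $\pi$ to be that posterior in Eq. (15) gives Eq. (3) for this student, and Theorem 2(b) gives the converse.

## V. Conclusion

We have found the limits of the two conclusions of Ref. [1] when the walker may depend on the noise. (1) On the line, bounded time-averaged error is attainable at every signal strength, for all nearest-neighbour teachers. (2) The best such bound is $\exp[\Theta(\epsilon^{-2})]$ at weak signal, although $O(\epsilon^{-2})$ remains attainable if the path keeps its random walk law. (3) On the tree, the minimax overlap is given by Eq. (2), and its transition is continuous at every positive information rate.

The closest rigorous work concerns detecting a path chosen independently of the noise. Arias-Castro, Candès, Helgason and Zeitouni [15] found the threshold $\sqrt{2\ln2}$ on the binary tree. For a directed planar path of length $N$, they proved that detection is possible when $\epsilon\sqrt{\ln N}\to\infty$, and impossible when $\epsilon\ln N\sqrt{\ln\ln N}\to0$. Their construction thus hides a path for a time $\exp(\epsilon^{-1+o(1)})$. Chatterjee and Zeitouni [16] extended detection to an unknown starting point, using a polynomial statistic. Our teacher stays hidden on the longer scale $\exp(c\epsilon^{-2})$. It uses dependence to do so, and gives no new lower bound for their problem.

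Multiscale strips were used to detect filaments in Ref. [17]. The feature needed here is that Lemma 2 covers every nearest-neighbour path with a bounded description length per tube. Perturbations chosen after seeing a Gaussian sample have been studied by Smirnov [18], without a path constraint.

We have not determined the constant in the exponent on the line. Our teachers also use advance knowledge of the noise. It would be interesting to find the corresponding limits for a walker that sees only a fixed number of frames ahead, and to extend Eq. (2) to non-Gaussian noise.
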